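# Oracle Rate or No Rate: Estimating Causal Effects in Generic Smooth Models with One Latent Class Confounder

Claude

*Autonomous unpublished manuscript*

### Abstract

Front-door estimators require that the hidden confounder does not act on the mediators. We remove this requirement for a confounder with a known finite number of states, and determine which effects can then be estimated in an arbitrary known causal graph. The $N$ observed variables are continuous on $[0,1]$, with positive, $r$ times continuously differentiable mechanisms. A polynomial-time graphical criterion separates two cases. If it holds and $r>N/2$, then near every parameter in an open dense set, the minimax rate for $\mathbb E[Y\mid \mathrm{do}(X=x)]$ equals that of an oracle who observes the confounder. If it fails, no estimator is uniformly consistent on any open set of parameters, even though the effect may be generically identified. A front-door graph with parallel mediators satisfies the criterion unless exactly one mediator is confounded. Under the conditions above, two or more confounded mediators give the rate $n^{-r/(2r+1)}$, without proxies or instruments.

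## 1 INTRODUCTION

### 1.1 RELATED WORK

A hidden common cause $Z$ of a treatment $X$ and an outcome $Y$ usually prevents causal estimation. The front-door criterion [Pearl, 1995] is an exception. If mediators $W$ carry the whole effect and are not directly affected by $Z$, then

$$\mathbb E[Y\mid \mathrm{do}(X=x)]=\mathbb E\left[Y\,\frac{f(W\mid x)}{f(W\mid X)}\right].$$

Cavalcante et al. [2025] turn this identity into nonparametric estimators, including one for continuous treatments, and test them on graphs with two and three parallel mediators. They close by asking what can be done when some mediators are confounded.

For an unrestricted confounder, complete identification theory [Tian and Pearl, 2002, Shpitser and Pearl, 2006] shows that an arrow from $Z$ into a mediator destroys identification. Guo et al. [2026] restore it for binary treatments by measuring two proxies of $Z$. They build on proximal inference [Kuroki and Pearl, 2014, Miao et al., 2018], which Shpitser et al. [2023] extend to general graphs. Yuan and Qu [2023] use parallel mediators to construct a surrogate for the confounder.

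Another approach assumes that $Z$ has finitely many states. Three conditionally independent measurements then generically identify the model [Kruskal, 1977, Allman et al., 2009], and Bonhomme et al. [2016] give nonparametric estimators for this case. Hu and Shum [2012] obtain related results for dynamic models. Allman et al. [2015] classify binary networks with one hidden common parent and at most five nodes, and call for simple graphical rules. Gordon et al. [2023] give an algorithm for large sparse networks.

These works treat particular graphs or give sufficient conditions. Moreover, identification does not imply that estimation is possible. It may rest on completeness conditions, which arbitrarily small perturbations can destroy [Canay et al., 2013].

### 1.2 NOVELTY

We give a necessary and sufficient graphical condition for locally uniform estimation under one finite-state confounder. It covers any directed acyclic graph (DAG) of continuous variables, any set of confounded vertices and any set of treatments. We know of no earlier characterization of this kind.

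When the condition holds, hiding the confounder costs only a constant factor in minimax risk, for generic and sufficiently smooth mechanisms. When it fails, no finite degree of smoothness yields a rate on any open set. The positive result uses no completeness condition, and it tolerates confounders that are only approximately finite.

Section 2 presents the criterion and the estimator. Section 3 states the results. Section 4 applies them to confounded mediators, proxies and instruments. Proofs are in the appendices.

## 2 METHODOLOGY

### 2.1 MODEL

Let $G$ be a DAG on $N$ observed variables $V_t\in[0,1]$. Write $\mathrm{pa}(t)$ for the observed parents of $t$, and set $\mathrm{fa}(t)=\mathrm{pa}(t)\cup\{t\}$ and $\mathrm{fa}(S)=\bigcup_{t\in S}\mathrm{fa}(t)$. A hidden root $Z\in\{1,\dots,k\}$, with $k\ge2$, points to a set $C$ of *confounded* vertices. We take $G$, $C$ and $k$ as known.

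A parameter $P$ consists of positive class probabilities $\pi_z$ and positive conditional densities $p_{t,z}(v_t\mid v_{\mathrm{pa}(t)})$, called *mechanisms*. For $t\notin C$, the mechanism does not depend on $z$. Let $\Theta^r$ be the space of parameters whose mechanisms are $C^r$ on the closed cube, with the $C^r$ norm.

For $S\subseteq C$, define the vector $P^S$ and the scalar $K_S$ by

$$P^S_z=\pi_z\prod_{t\in S}p_{t,z},\qquad K_S=\sum_zP^S_z.$$

The observed density is $f_P=K_C\prod_{t\notin C}p_t$.

Fix a treatment set $X$, an outcome vertex $Y\notin X$ and a dose $x\in(0,1)^X$. Let $D^*$ consist of $Y$ and its ancestors in the graph with $X$ deleted, and let $D=D^*\cap C$. The target is

$$\theta_P(x)=\mathbb E[Y\mid\mathrm{do}(X=x)]=\int v_Y\,K_D\prod_{t\in D^*\setminus C}p_t\;dv_{D^*}\Big|_{v_X=x}.\tag{1}$$

The rate will depend on

$$\kappa=\max_{t\in D^*}|\mathrm{pa}(t)\cap X|.$$

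### 2.2 THE STAGE CRITERION

List the vertices of $C$ one at a time. Let $H$ be the set already listed. An unlisted vertex $t$ is *available* if $\mathrm{pa}(t)\cap C\subseteq H$, and *informative* if $\mathrm{fa}(H)\not\subseteq\mathrm{pa}(t)$.

- If some available vertex is informative, add it to the current *stage*.
- Otherwise, take any available vertex and let it open a new stage.

Next, try to split each stage into two *chains*. Its first vertex $a$ starts the chain $\mathcal A$. Its second vertex $b$, if there is one, starts the chain $\mathcal B$. Each further vertex $t$ is appended to a chain whose current last vertex $j$ satisfies $\mathrm{fa}(j)\subseteq\mathrm{pa}(t)$. If some vertex fits neither chain, the stage is *rigid*.

**Definition 2.1.** The *stage criterion* holds if $D=\emptyset$. Otherwise, let $B$ be the last stage that meets $D$, and let $S$ be the union of the earlier stages. The criterion holds if $B$ or a later stage is rigid. If none of these stages is rigid, it holds exactly when:

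1. $S\subseteq D$;
2. $D$ meets each chain of $B$ in an initial segment, possibly empty; and
3. if $b\in D$ and $a\in\mathrm{pa}(b)$, then $a\in D$.

The criterion can be checked in polynomial time. Theorem 3.1 applies however ties are broken, so the verdict does not depend on them. We fix one list and number $C$ as $1,\dots,|C|$ accordingly. We write $P^t$ and $K_t$ for $P^{\{1,\dots,t\}}$ and $K_{\{1,\dots,t\}}$.

The chains have a simple interpretation. Each vertex in a chain sees everything its predecessor saw, like a player with perfect recall. Mixtures of such a player's strategies are again strategies [Kuhn, 1953]. One can therefore mix the classes along one chain and undo the mixing along the other, without changing the data. A vertex that fits neither chain prevents this.

### 2.3 ESTIMATOR

Let $\mathcal P\subseteq\Theta^r$ be the parameter class. Split $n$ i.i.d. observations into two halves.

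From the first half, compute a boundary-corrected kernel density estimator $\hat f$ with the standard guarantee [see Giné and Nickl, 2016, Chapter 5]

$$\mathbb E\|\hat f-f_P\|_\infty^2\lesssim(\log n/n)^{2r/(2r+N)},\tag{2}$$

uniformly over densities of bounded $C^r$ norm. Let $Q$ minimize $\|f_Q-\hat f\|_\infty$ over a finite $1/n$-net of $\mathcal P$ in the supremum norm.

Let $\omega_h$ be a bounded, compactly supported product kernel of order $r$ and bandwidth $h$. Put $\theta_{P,h}=\int\omega_h(x'-x)\theta_P(x')\,dx'$. With $\mathbb P_n$ the average over the second half, the estimator is

$$\hat\theta=\theta_{Q,h}+\mathbb P_n\varphi_{Q,h}-\int\varphi_{Q,h}f_Q.\tag{3}$$

This is the classical one-step correction with sample splitting [Bickel, 1982]. The difficulty is to find a function $\varphi_{Q,h}$ of the observed variables whose variance has the oracle order. It is constructed in Equation (9).

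## 3 THEORETICAL RESULTS

### 3.1 ASSUMPTIONS

Some nondegeneracy is needed, since the classes must differ. An *$(s,s')$-slice* is the subset of the cube obtained by fixing all variables except $v_s$ and $v_{s'}$.

**Definition 3.1.** A parameter $P\in\Theta^0$ is *regular* if the following holds for all $i\le t$ in $C$, all $s,s'\in\mathrm{fa}(i)$ and every $(s,s')$-slice. Whenever $m,m'$ are continuous $\mathbb R^k$-valued functions on the slice, with $m$ free of $v_s$ and $m'$ free of $v_{s'}$,

$$(m-m')\cdot P^t\equiv0\quad\Longrightarrow\quad m=m'.$$

For $s=s'$, this says that the $k$ entries of $P^t$ are linearly independent functions of $v_s$. Lemma A.1 shows that regular parameters form an open dense set.

**Assumption 1 (Parameter class).** The set $\mathcal P$ is bounded in the $C^r$ norm, and its closure in the supremum norm consists of regular parameters.

For $r\ge1$, this closure is compact. Every sufficiently small $C^r$ ball around a regular parameter satisfies Assumption 1.

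### 3.2 MAIN RESULT

**Theorem 3.1.** Consider the model of Subsection 2.1, with an integer $r\ge1$.

**(a)** Suppose that the stage criterion and Assumption 1 hold. Put $\delta_n=n^{-1/2}+(\log n/n)^{2r/(2r+N)}$ and $h=\delta_n^{2/(2r+\kappa)}$. Then

$$\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta_P(x)|\lesssim\delta_n^{2r/(2r+\kappa)}.$$

If $r>N/2$, this bound is of order $n^{-r/(2r+\kappa)}$.

**(b)** On every open ball of $\Theta^r$, the minimax risk is at least a constant times $n^{-r/(2r+\kappa)}$, even if $Z$ is observed.

**(c)** Suppose that the stage criterion fails. Every open ball of $\Theta^r$ contains $P,Q$ with $f_P=f_Q$ and $\theta_P(x)\ne\theta_Q(x)$. Hence the minimax risk on the ball does not tend to zero. Moreover, for any estimators $T_n$ and any sequence $c_n\to0$, the set

$$\{P\in\Theta^r:\ \mathbb E_P|T_n-\theta_P(x)|=O(c_n)\}$$

is meagre, that is, a countable union of nowhere dense sets.

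The criterion also protects against heterogeneity within classes.

**Corollary 3.2 (Approximately finite confounders).** Suppose that the stage criterion and Assumption 1 hold. Replace $Z$ by an arbitrary hidden root $U$, giving an observed density $f$ and an effect $\theta(x)$. Suppose that the range of $U$ can be split into $k$ classes so that:

- each mechanism is uniformly within $\eta\le1$ of its class average; and
- the class probabilities and averaged mechanisms form a parameter in $\mathcal P$.

Then every $Q\in\mathcal P$ satisfies

$$|\theta_Q(x)-\theta(x)|\lesssim\|f_Q-f\|_\infty+\eta^2.$$

The proofs are in Appendix B.

## 4 APPLICATIONS

### 4.1 CONFOUNDED MEDIATORS

Consider the graph $X\to W_j\to Y$, for $j=1,\dots,d$, with a scalar treatment. Let $Z$ point to $X$, to $Y$ and to exactly $d_0$ mediators.

**Corollary 4.1.** The stage criterion holds if and only if $d_0\ne1$. If $d_0\ne1$ and $r>(d+2)/2$, the minimax rate on every sufficiently small ball around a regular parameter is $n^{-r/(2r+1)}$.

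*Proof.* Here $\kappa=1$ and $N=d+2$.

If $d_0=0$, there is one stage, with chains $\{X\}$ and $\{Y\}$ and no edge between them. Since $D=\{Y\}$, Conditions 1–3 hold.

If only $W_1$ is confounded, the stages are $\{X\}$ and $\{W_1,Y\}$. Neither is rigid, and Condition 1 fails.

If $d_0\ge2$, the second stage begins with two mediators. The next vertex is another mediator or $Y$. It fits neither chain, so the stage is rigid. ∎

A second confounded mediator helps because it carries information about $Z$. There is no conflict with the failure at $d_0=1$: inside the larger model, parameters with only one confounded mediator are not regular. The constant in the risk bound deteriorates near them.

### 4.2 PROXIES AND INSTRUMENTS

In the proximal graph $R\to X\to Y\leftarrow R'$, with all vertices confounded, the chains are $(R,X)$ and $(R',Y)$. Since $D=\{R',Y\}$, the criterion holds although no stage is rigid.

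The instrumental variable graph shows that the criterion is strictly stronger than generic identifiability.

**Proposition 4.2.** Let $G$ be $R\to X\to Y$, with $C=\{X,Y\}$. The stage criterion fails. Nevertheless, for all $P$ outside a meagre subset of $\Theta^r$, every $Q\in\Theta^r$ with $f_Q=f_P$ has $\theta_Q=\theta_P$.

Thus the effect is identified at a generic parameter, while every estimator misses any prescribed rate at a generic parameter.

## 5 CONCLUSION

Under one finite-state confounder, and for generic sufficiently smooth mechanisms, the graph decides between the oracle rate and no rate. In this model, the answer to the question of Cavalcante et al. [2025] is that confounding of parallel mediators preserves the rate unless exactly one mediator is affected.

The results have limits. They require continuous variables with positive densities, so binary treatments are not covered. For $r\le N/2$, we obtain a polynomial rate but do not claim that it is optimal. The first step of the estimator is a search over a net, and we have not studied efficient implementations or finite-sample performance.

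---

# Supplementary Material

Throughout, $p_t=(p_{t,z})_z$, and $q_t$ denotes the corresponding mechanisms of $Q$. Products and ratios of vectors are entrywise, a dot denotes the inner product, and $e_z$ is a standard basis vector.

Polynomial parameters are dense in $\Theta^r$. Indeed, one can approximate a mechanism by a polynomial $\tilde p$ and add $1-\int\tilde p\,dv_t$.

## A REGULAR PARAMETERS

**Lemma A.1.** The regular parameters are open in the supremum norm and dense in $\Theta^r$. Uniformly on a neighborhood of any compact set of regular parameters,

$$\|m-m'\|\lesssim\|(m-m')\cdot P^t\|\tag{4}$$

for all $m,m'$ as in Definition 3.1. The norm may be $L^2$ or $L^\infty$, on a slice or on the whole cube.

*Proof.* **Inequality and openness.** Fix a regular $P$ and a slice. The Gram matrix $\Gamma_s=\int P^t(P^t)^\top dv_s$ is continuous and invertible. This proves (4) when $s=s'$.

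For $s\ne s'$, put $E=(m-m')\cdot P^t$. Then

$$m=\Gamma_s^{-1}\int P^t\,(P^t\cdot m'+E)\,dv_s,\qquad m'=\Gamma_{s'}^{-1}\int P^t\,(P^t\cdot m-E)\,dv_{s'}.$$

Thus $(m,m')=T(m,m')+O(\|E\|)$, where $T$ is an integral operator with a continuous kernel. It is compact in both norms.

Suppose that (4) fails. After subtracting common constants, there are pairs of norm one with $\int m'=0$ and $E\to0$. By compactness of $T$, a subsequence converges to a continuous pair with $E=0$. Regularity gives $m=m'$, so both are constant and hence zero. This contradicts the normalization.

Inequality (4) survives a small uniform change of $P^t$, with its constant doubled. Compactness makes the constant uniform over slices and nearby parameters. This proves openness. Integrating, or taking the supremum, over slices gives (4) on the cube.

**Density.** There are finitely many choices of $(i,t,s,s')$. We treat them in turn, beginning with those for which $s=s'$. Each time, start from a polynomial parameter that satisfies the conditions already treated.

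We first find a nonzero polynomial, in the values of $P^t$ on a finite grid, whose nonvanishing implies the condition on a slice. For $s=s'$, take the determinant on $k$ points.

For $s\ne s'$, take an $\ell\times\ell$ grid with $\ell\ge2k$. Make it fine enough that the entries of $P^t$ stay linearly independent on the grid values of either variable, for all values of the other variables. This is possible by the case $s=s'$, and it persists under small perturbations.

On the grid, $(m-m')\cdot P^t=0$ is a linear system in $2\ell k$ unknowns. If its rank is $(2\ell-1)k$, its only solutions are common constants. Independence on the grid extends this conclusion to the whole slice. We therefore use the sum of the squared minors of that order.

This polynomial is nonzero, by a device familiar from rigidity theory [Tay, 1984]. At grid position $(j,j')$, set the $z$-th value to one if $j'-j\equiv2z-2$ or $2z-1\pmod\ell$, and to zero otherwise. Each equation then involves at most one class. The equations of class $z$ link its $2\ell$ unknowns in a cycle, which forces them to be equal.

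Now take $N+1$ disjoint grids. Perturb the mechanisms $p_{i,z}$ by polynomials of a fixed large degree that integrate to zero in $v_i$. On each slice, these perturbations can take arbitrary values at all grid points. To see this, use products of univariate interpolants, and correct the integral of the $v_i$ factor by a multiple of the squared nodal polynomial.

For a fixed slice, the coefficients for which all $N+1$ grids fail thus form an algebraic set of codimension at least $N+1$. Slices are indexed by at most $N$ coordinates. The union of the failing sets is therefore semialgebraic of positive codimension, and arbitrarily small perturbations avoid it. ∎

## B PROOFS OF THE MAIN RESULTS

For a nonrigid stage $B$ with earlier vertices $S$, write

$$\alpha^t=P^S\prod_{i\in\mathcal A,\ i\le t}p_i,\qquad\beta^t=\prod_{i\in\mathcal B,\ i\le t}p_i,\qquad\text{so that }K_t=\alpha^t\cdot\beta^t.$$

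We use two consequences of the listing rule.

- We have $\mathrm{fa}(S)\subseteq\mathrm{pa}(a)$. Hence $\alpha^t$ depends only on $\mathrm{fa}(t)$ for $t\in\mathcal A$. The same holds for $\beta^t$ when $t\in\mathcal B$.
- If $a\notin\mathrm{pa}(b)$, then $b$ was available when the stage opened, so $\mathrm{fa}(S)\subseteq\mathrm{pa}(b)$.

### B.1 PROOF OF THEOREM 3.1.A

Fix $Q\in\mathcal P$ and put $\varepsilon=\|f_P-f_Q\|_\infty$. Call a bounded function-valued quantity $F(P)$ *linearizable* if there is a bounded linear operator $L$ on $L^2$ such that

$$\|F(P)-F(Q)\|_\infty\lesssim\varepsilon,\qquad\|F(P)-F(Q)-L(f_P-f_Q)\|_2\lesssim\varepsilon^2$$

for all $P\in\mathcal P$ with $\varepsilon\le\varepsilon_0$. Both $F$ and $L$ may depend on $Q$, but $\varepsilon_0$ and all bounds must be uniform in $Q$.

Sums, products and partial integrals of linearizable quantities are linearizable. So are inverses of linearizable matrices that are uniformly invertible at $Q$.

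For $t\notin C$, the mechanism $p_t$ is a conditional density of $f_P$, so it is linearizable. The same then holds for $K_C=f_P/\prod_{t\notin C}p_t$, and for its partial integrals $K_t$.

**Lemma B.1.** Let $H$ consist of a rigid stage and all earlier stages. After relabeling the classes of $P$, the quantities $\pi$ and $(p_t)_{t\in H}$ are linearizable.

*Proof.* Let $P,Q$ lie in a neighborhood on which (4) holds. Fix either the $L^2$ or the $L^\infty$ norm. Write $F\approx F'$ when $\|F-F'\|\lesssim\|K_H(P)-K_H(Q)\|$. Marginalization gives $K_t(P)\approx K_t(Q)$ for $t\in H$.

**Step 1: one informative vertex.** Let $t\in H$ be informative. Define

$$q_t^*=\Big(\int q_tq_t^\top dv_t\Big)^{-1}q_t,\qquad M_t=\int q_t^*p_t^\top dv_t.$$

Regularity bounds the inverse, and $M_t$ depends only on $\mathrm{pa}(t)$. Integrating $K_t(P)\approx K_t(Q)$ against $q_t^*$ gives $Q^{t-1}\approx M_tP^{t-1}$. It follows that $(M_t^\top q_t-p_t)\cdot P^{t-1}\approx0$.

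Since $t$ is informative, the vector in parentheses is free of some variable in $\mathrm{fa}(\{1,\dots,t-1\})$. Applying (4), and then integrating in $v_t$, we obtain

$$Q^{t-1}\approx M_tP^{t-1},\qquad M_t^\top q_t\approx p_t,\qquad M_t^\top\mathbf 1\approx\mathbf 1.\tag{5}$$

The same use of (4), applied to $q_t-p_t$, shows that

$$Q^{t-1}\approx P^{t-1}\quad\Longrightarrow\quad Q^t\approx P^t.\tag{6}$$

**Step 2: the vertex that fits neither chain.** Let $l$ be the first such vertex. Just before it, the chains end in $j=l-1$ and some $i<j$. Neither $\mathrm{fa}(i)$ nor $\mathrm{fa}(j)$ is contained in $\mathrm{pa}(l)$. Also $\mathrm{fa}(i)\not\subseteq\mathrm{fa}(j)$, because $j$ was informative.

Put $M'=\mathrm{diag}(q_j)M_j\,\mathrm{diag}(p_j)^{-1}$. By (5), $M_lP^j\approx Q^j\approx M'P^j$. Each of $M_l$ and $M'$ is free of some variable in $\mathrm{fa}(i)$. Applying (4) to each row gives

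$$M_l\approx M'.\tag{7}$$

Choose $s\in\mathrm{fa}(j)\setminus\mathrm{pa}(l)$. For a row $y$ and columns $z\ne z'$, set

$$c=\frac{(M_j)_{yz'}}{(M_j)_{yz}},\qquad g=\frac{(M_l)_{yz'}}{(M_l)_{yz}}.$$

If the denominators are bounded away from zero, (7) gives $cp_{j,z}\approx gp_{j,z'}$. Equivalently,

$$\Big(c\,P^{j-1}_{z'}/P^{j-1}_z\Big)P^j_z-g\,P^j_{z'}\approx0.$$

The first coefficient is free of $v_j$, and the second is free of $v_s$. They multiply different entries of $P^j$, so (4) yields

$$c\approx0.\tag{8}$$

**Step 3: uniqueness.** Suppose that $K_H(P)=K_H(Q)$, so all these relations are equalities. By (7), $(M_j)_{yz}$ and $(M_l)_{yz}$ have the same sign. That sign is free of both $v_j$ and $v_s$. An entry that is nonzero at a point is therefore nonzero on its whole $(j,s)$-slice, and (8) applies on that slice.

Hence each row of $M_j$ has at most one nonzero entry. By (5) and the linear independence of the $p_{j,z}$, the matrix $M_j$ is invertible with unit column sums. It is thus a permutation matrix, and it is constant by continuity.

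After relabeling, $Q^{j-1}=P^{j-1}$. All vertices from $j$ to the end of the stage are informative, so (6) gives $Q^H=P^H$.

**Step 4: stability.** By Step 3 and compactness, a small $\varepsilon$ implies that, after relabeling, $P$ and $Q$ are uniformly close on $H$. Then $M_j$ and $M_l$ are close to $I$.

Equation (8) with $y=z$, together with the column sums in (5), gives $M_j\approx I$. By (5) and (6), $Q^H\approx P^H$. Taking marginals and ratios, the class probabilities and the mechanisms on $H$ also agree up to $\approx$.

Apply this bound in $L^2$ to $P=Q+\tau\delta$, where $\delta$ is any continuous direction that preserves the normalizations, and let $\tau\to0$. This gives $\|\delta\|_2\lesssim\|\dot K_H\delta\|_2$, where $\dot K_H$ is the derivative at $Q$. Hence $\dot K_H$ has a bounded left inverse $L_0$: project onto the closure of its range, and invert.

Finally, let $\delta$ be the difference between $P$ and $Q$ on $H$. The $L^\infty$ bound gives $\|\delta\|_\infty\lesssim\varepsilon$. By multilinearity, $K_H(P)-K_H(Q)=\dot K_H\delta+O(\varepsilon^2)$. Applying $L_0$ proves the lemma, since $K_H$ is linearizable. ∎

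**Lemma B.2.** Suppose that $B$ is not rigid and Conditions 1–3 hold. Then $K_D$ is a sum of products of linearizable factors, each depending only on $\mathrm{fa}(t)$ for some $t\in D$.

*Proof.* If $B=\{a\}$, then $K_D=K_a$ is such a factor. Otherwise, let $\int_{-A}$ denote integration over all variables outside $A$, and define

$$\bar\alpha^a=\int_{-\mathrm{fa}(a)}q_b^*K_b(P)=M\alpha^a,\qquad M=\int_{-\mathrm{fa}(a)}q_b^*p_b^\top.$$

The matrix $M$ depends only on $\mathrm{fa}(a)\cap\mathrm{pa}(b)$, and $M=I$ when $P=Q$. Proceed through the stage. For $t\in\mathcal B$, keep $\bar\alpha$ unchanged and set

$$\bar\beta^t=\Big(\int_{-\mathrm{fa}(t)}\bar\alpha\bar\alpha^\top\Big)^{-1}\int_{-\mathrm{fa}(t)}\bar\alpha K_t(P).$$

For $t\in\mathcal A\setminus\{a\}$, exchange the roles of $\bar\alpha$ and $\bar\beta$.

At $P=Q$, this recursion returns the vectors $\alpha^t,\beta^t$ of $Q$. Its Gram matrices are uniformly invertible, by regularity and because each $t>a$ is informative. Hence all the outputs are linearizable.

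For small $\varepsilon$, invertibility of the first Gram matrix forces $M$ to be invertible. Since $M$ depends only on variables in $\mathrm{fa}(t)$, induction using $K_t=\alpha^t\cdot\beta^t$ gives

$$\bar\alpha^t=M\alpha^t,\qquad\bar\beta^t=M^{-\top}\beta^t.$$

Let $t$ and $t'$ be the last vertices of $D$ in $\mathcal A$ and $\mathcal B$. Conditions 1 and 2 give $K_D=\bar\alpha^t\cdot\bar\beta^{t'}$. Two cases remain.

- If $D\cap\mathcal B=\emptyset$, replace the second factor by $\int_{-\mathrm{fa}(a)}\bar\beta^b=M^{-\top}\mathbf 1$.
- If $D\cap\mathcal A=\emptyset$, Condition 3 gives $a\notin\mathrm{pa}(b)$. Replace the first factor by $\int_{-\mathrm{pa}(b)}\bar\alpha^a=MP^S$. ∎

*Proof of Theorem 3.1.a.* By (1) and the two lemmas,

$$\theta_P(v_X)=\int v_Y\sum_z\prod_jF_{j,z}(P)\,dv_{D^*},$$

where each $F_{j,z}$ is linearizable and depends only on $\mathrm{fa}(t_j)$ for some $t_j\in D^*$. By averaging, its operator $L_{j,z}$ can be taken to map into functions of $\mathrm{fa}(t_j)$. Define

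$$w_{j,z}=\int_{-\mathrm{fa}(t_j)}\omega_h(v_X-x)\,v_Y\prod_{j'\ne j}F_{j',z}(Q),\qquad\varphi_{Q,h}=\sum_{j,z}L_{j,z}^*w_{j,z}.\tag{9}$$

At most $\kappa$ treatment coordinates remain after this integration. Hence $\|w_{j,z}\|_2\lesssim h^{-\kappa/2}$ and $\|\varphi_{Q,h}\|_2\lesssim h^{-\kappa/2}$.

Expand the products around $Q$. Terms with two or more differences contribute $O(\varepsilon^2)$, because $\|\omega_h\|_1$ is bounded. In the remaining terms, use linearizability and the Cauchy–Schwarz inequality. This gives

$$\Big|\theta_{P,h}-\theta_{Q,h}-\int\varphi_{Q,h}(f_P-f_Q)\Big|\lesssim h^{-\kappa/2}\varepsilon^2.$$

The bound also holds for $\varepsilon>\varepsilon_0$, since the left side is always $O(h^{-\kappa/2})$.

The smoothing bias is $O(h^r)$. Given the first half of the sample, the standard deviation of (3) is $O(n^{-1/2}h^{-\kappa/2})$. Also $\varepsilon\le2\|\hat f-f_P\|_\infty+O(1/n)$. By (2),

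$$\mathbb E_P|\hat\theta-\theta_P(x)|\lesssim h^r+h^{-\kappa/2}\delta_n.$$

The stated bandwidth balances these terms. If $r>N/2$, then $\delta_n\asymp n^{-1/2}$. ∎

### B.2 PROOF OF THEOREM 3.1.B

Choose $t\in D^*$ such that $A=\mathrm{pa}(t)\cap X$ has $\kappa$ elements. Let $\Lambda(P)$ be the value of (1) when every $p_{t,z}$ is replaced by $v_t-\frac12$.

This function is not identically zero. To see this, take a directed path from $t$ to $Y$ in $D^*$. For each edge $i\to j$ of the path, use the mechanism $1+(v_j-\frac12)v_i$, and use uniform mechanisms elsewhere. Then $\Lambda$ is a power of $1/12$.

Since $\Lambda$ is polynomial along segments, every open ball contains a $P$ with $\Lambda(P)\ne0$. Let $\zeta$ be a smooth bump with $\zeta(0)=1$. Add

$$c\,h^r\,\zeta\big((v_A-x_A)/h\big)\big(v_t-\tfrac12\big)$$

to every $p_{t,z}$. For a small fixed $c>0$, the new parameter stays in the ball. The effect changes by $ch^r\Lambda(P)$, while the $\chi^2$ divergence between the two laws of $(V,Z)$ is $O(h^{2r+\kappa})$. Le Cam's two-point bound with $h=n^{-1/(2r+\kappa)}$ proves the claim. ∎

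### B.3 PROOF OF THEOREM 3.1.C

**Lemma B.3.** Let $B$ be a nonrigid stage with earlier vertices $S$, and suppose that $Q$ has been defined on $S$. Let $M$ be a $C^r$ matrix function of $\mathrm{fa}(a)\cap\mathrm{pa}(b)$, or of $\mathrm{fa}(a)$ if $B=\{a\}$. Suppose that $M$ is close to $I$ and

$$\mathbf 1^\top M=\mathbf 1^\top,\qquad\int M\alpha^a\,dv_a=Q^S.$$

Then $Q$ extends to $B$ with $K_{S\cup B}(Q)=K_{S\cup B}(P)$. The new mechanisms approach those of $P$ in $C^r$ as $M\to I$ in $C^r$.

*Proof.* Set

$$q_a=\frac{M\alpha^a}{Q^S},\qquad q_t=\frac{M\alpha^t}{M\alpha^{t-1}}\ \ (t\in\mathcal A\setminus\{a\}),\qquad q_t=\frac{M^{-\top}\beta^t}{M^{-\top}\beta^{t-1}}\ \ (t\in\mathcal B).$$

Each $q_t$ is positive, depends only on $\mathrm{fa}(t)$ and integrates to one in $v_t$. Since $M^{-\top}\mathbf 1=\mathbf 1$, the products telescope to $Q^t=(M\alpha^t)(M^{-\top}\beta^t)$. The entries of this vector sum to $\alpha^t\cdot\beta^t$. ∎

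*Proof of Theorem 3.1.c.* Let $B$ and $S$ be as in Definition 2.1. Neither $B$ nor any later stage is rigid, and one of Conditions 1–3 fails. Take a polynomial parameter $P^\circ$ in the given ball.

**Step 1: a deformation within $B$.** Put $\rho=P_1^S/P_2^S$. There are two cases.

- *Case I: $B=\{a\}$ or $a\notin\mathrm{pa}(b)$.* Use $M=I+\tau(e_1-e_2)(e_1-\rho e_2)^\top$. Let $\mathcal F=\Theta^r$.
- *Case II: $a\in\mathrm{pa}(b)$.* Use $M=I+\tau\psi(v_a)(e_1-e_2)e_1^\top$. Here $\psi$ is a Legendre polynomial on $[0,1]$ of higher degree than $p^\circ_{a,1}$, chosen with $\psi(x_a)\ne0$ if $a\in X$. Let $\mathcal F=\{P\in\Theta^r:\int\psi\,p_{a,1}\,dv_a\equiv0\}$.

In both cases, $\mathcal F$ is convex and contains $P^\circ$. For $P\in\mathcal F$, Lemma B.3 applies with $Q^S=P^S$. Leave the unconfounded mechanisms unchanged, and let $\Delta(P)$ be the derivative of the resulting effect (1) at $\tau=0$.

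**Step 2: the deformation changes $K_D$.** Let $\lambda_t$ and $\mu_t$ be the products of the ratios $p_{i,2}/p_{i,1}$ over $i\le t$ in $\mathcal A$ and in $\mathcal B$, respectively. Only classes 1 and 2 move. Their logarithmic derivatives at $\tau=0$ are:

| Case | $M\alpha^t$ | $M^{-\top}\beta^t$ |
|---|---|---|
| I | $\big(1-\lambda_t,\ \rho(1-1/\lambda_t)\big)$ | $\big(\mu_t-1,\ \rho(1/\mu_t-1)\big)$ |
| II | $\psi\,(1,\ -\rho/\lambda_t)$ | $\psi\,(\mu_t-1,\ 0)$ |

The logarithmic derivative of $q_t$ is the increment of these vectors along its chain, starting from zero.

Take equal class probabilities. Let the classes share all their mechanisms, except at a vertex $i\notin D$ and a vertex $t\in D\cap B$. Write $\xi=p_{i,2}/p_{i,1}$ and $\upsilon=p_{t,2}/p_{t,1}$, and let $\iota=\mathbb I(a\in D)$. Summing the increments over $D$ gives the following values of $\dot K_D/P_1^D$. A row that omits $i$ or $t$ uses no exception at that vertex.

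| Case | Failure of the criterion | $\dot K_D/P_1^D$ |
|---|---|---|
| I | $i\in S$, and $t\in D\cap B$ | $\pm(\upsilon-1)(1/\xi-1)$ |
| I | $i$ precedes $t$ in one chain | $\pm(\upsilon-1)(1/\xi-\xi)$ |
| II | $i$ precedes $t$ in $\mathcal A$ | $\psi(\upsilon-1)(1/\xi-\iota)$ |
| II | $i$ precedes $t$ in $\mathcal B$ | $\psi(\upsilon-1)(\xi-\iota)$ |
| II | $t=b$, and $a\notin D$ | $\psi(\upsilon-1)$ |
| II | $i\in S$, and $a\in D$ | $\psi(1-1/\xi)$ |

The rows are exhaustive. In Case I, Condition 3 is vacuous. In Case II, suppose that Condition 2 holds. Then either $a\notin D$, which forces $b\in D$, or $a\in D$ and Condition 1 fails.

In each row, $i$ is a parent of a vertex of $D$ but is not in $D$, so $i\in X$. Likewise, $a\in D\cup X$ in Case II.

Take $\upsilon=v_t+\frac12$, and let $\xi$ be a positive polynomial density with $\xi(x_i)\ne1$. At $v_X=x$, each entry in the last column has the form

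$$c\prod_{j\in D^*}w_j(v_j),\qquad c\ne0.$$

Here $w_t=v_t-\frac12$ if $t$ is used, $w_a=\psi$ in Case II if $a\in D$, and $w_j=1$ otherwise.

**Step 3: the change reaches $Y$.** For each $j\in D^*\setminus\{Y\}$, choose a child $\mathrm{ch}(j)\in D^*$. For each $j\in D^*$, choose a polynomial $u_j$ orthogonal to $1$ and $w_j$, with $\int v\,w_ju_j\,dv\ne0$. This is possible because $vw_j$ has higher degree than both. For small $\gamma$, put

$$g_j=1+\gamma\,u_j(v_j)\prod_{j':\ \mathrm{ch}(j')=j}v_{j'}.$$

Use $g_j$ as the shared mechanism of $j\in D^*$, and use uniform mechanisms elsewhere. The exceptions are $p_{t,2}=g_t\upsilon$ and $p_{i,2}=\xi$. By orthogonality, this defines a parameter $P^*\in\mathcal F$. By Step 2,

$$\Delta(P^*)=\frac ck\int v_Y\prod_{j\in D^*}w_jg_j\,dv_{D^*}.$$

The coefficient of $\gamma^{|D^*|}$ is $\frac ck\prod_j\int v\,w_ju_j\,dv\ne0$. Hence $\Delta(P^*)\ne0$ for some small $\gamma$.

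Along the segment from $P^\circ$ to $P^*$, the function $\Delta$ is analytic, being the integral of a rational function with a positive denominator. So the ball contains a polynomial $P\in\mathcal F$ with $\Delta(P)\ne0$. For all small $\tau\ne0$, the deformation of $P$ changes the effect and preserves $K_{S\cup B}$.

**Step 4: later stages absorb the change.** Their mechanisms do not enter (1), so we may alter them in both $P$ and $Q$. Consider the next stage, with earlier vertices $S'$ and first vertices $a',b'$. By induction, $d=Q^{S'}-P^{S'}$ has entries summing to zero, and it tends to zero in $C^r$ as $\tau\to0$.

If the stage has one vertex, or $a'\notin\mathrm{pa}(b')$, or $d=0$, apply Lemma B.3 with

$$M=I+d\,\mathbf 1^\top/K_{S'}.$$

Otherwise, use that the mechanism $p_{a',1}$ is still polynomial. Choose distinct orthonormal Legendre polynomials $\psi_1,\dots,\psi_k$ of higher degree, and put $\sigma=\|d\|_{C^r}^{1/2}$. Replace $p_{a',1}$ by

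$$p_{a',1}+\frac{1}{\sigma P_1^{S'}}\sum_zd_z\,\psi_z(v_{a'}),$$

and take

$$M=I+\sigma\sum_z\psi_z(v_{a'})(e_z-e_1)e_1^\top.$$

Both changes are $O(\sigma)$ in $C^r$. The new mechanism is valid because $\mathrm{fa}(S')\subseteq\mathrm{pa}(a')$. Orthonormality gives

$$\int M\alpha^{a'}dv_{a'}=P^{S'}+\sum_zd_z(e_z-e_1)=Q^{S'},$$

so Lemma B.3 applies again.

After the last stage, $f_P=f_Q$ and $\theta_P(x)\ne\theta_Q(x)$. For small $\tau$, both parameters lie in the ball.

**Step 5: no rate.** For each integer $m$, consider the set of $P$ such that $\mathbb E_P|T_n-\theta_P(x)|\le m|c_n|$ for all $n\ge m$. It is closed by Fatou's lemma. It cannot contain a pair as in Step 4, so its interior is empty. The union over $m$ is therefore meagre. ∎

### B.4 PROOF OF COROLLARY 3.2

Let $P\in\mathcal P$ be the averaged parameter. Expand the products of mechanisms around their class averages, and take expectations over $U$. The first-order terms vanish. Hence $\|f-f_P\|_\infty\lesssim\eta^2$ and $|\theta(x)-\theta_P(x)|\lesssim\eta^2$.

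The representation by linearizable factors in Appendix B.1 gives $|\theta_P(x)-\theta_Q(x)|\lesssim\|f_P-f_Q\|_\infty$ on $\mathcal P$. The triangle inequality completes the proof. ∎

### B.5 PROOF OF PROPOSITION 4.2

The only stage has $a=X$ and $b=Y$, and $D=\{Y\}$. Thus Condition 3 fails.

Call $P$ *complete* if $\int m(v_X)\cdot p_X(v_X\mid v_R)\,dv_X$ is constant in $v_R$ only when $m\in L^2([0,1];\mathbb R^k)$ is constant.

Fix a class $z$, an integer $\ell$ and a rational polynomial $u$ with integral zero. Consider the parameters for which the integral above is nonconstant whenever $\|m\|_2\le\ell$ and $\int m_zu=1$. This set is open, by weak compactness of the $L^2$ ball.

It is also dense. Start from a polynomial parameter, and add $\epsilon\,e^{v_R}u(v_X)$ to $p_{X,z}$. The integral becomes a polynomial in $v_R$ plus $\epsilon e^{v_R}$, which is not constant. Intersecting over $(z,\ell,u)$ shows that, outside a meagre set, $P$ is complete and regular.

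Let $P$ be complete and regular, and suppose that $f_Q=f_P$. On each $(R,Y)$-slice, $K_C$ has rank $k$. The entries of $q_Y$ are therefore linearly independent, and the derivation of (5) gives

$$Q^{\{X\}}=M(v_X)P^{\{X\}},\qquad M^\top q_Y=p_Y.$$

The integral of the first identity in $v_X$ equals the vector $\tilde\pi$ of class probabilities of $Q$, for every $v_R$. Completeness forces $M$ to be constant, so $\tilde\pi=M\pi$. Hence

$$K_D(Q)=\tilde\pi\cdot q_Y=\pi\cdot p_Y=K_D(P),$$

and $\theta_Q=\theta_P$ by (1). ∎
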